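\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}
\begin{frontmatter}

\title{ARX-Implementation of encrypted analytic controllers with worst-case optimal multiplicative depth, under detectability and finite closed-loop gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An encrypted dynamic controller can run indefinitely without bootstrapping once it is written as an auto-regressive model with exogenous inputs (ARX model) and its output is re-encrypted. The existing observer-based construction composes a nonlinear map $N$ times, so its multiplicative depth grows linearly with the order $N$. We show that depth $\log_2\log_2(1/\epsilon)+O(1)$ suffices to keep the plant state within $\epsilon$ of its nominal value for all time, after a start-up phase under the given controller. We assume that the controller is real analytic, the nominal trajectories are bounded, the closed loop has a finite gain from small state and output perturbations, and the controller is detectable along the nominal trajectories. The last condition is strictly weaker than the existence of a stable observer form. The resulting polynomial ARX model has order $O(\log(1/\epsilon))$, uses polylogarithmically many operations on $O(\log(1/\epsilon))$-bit numbers, and tolerates quantization errors proportional to $\epsilon$. A bilinear example shows that, for circuits of real additions and multiplications, the depth is worst-case optimal up to an additive constant, and the order up to a constant factor.
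\end{abstract}

\end{frontmatter}

\section{Introduction}
Encrypted control lets a remote computer evaluate a feedback law without seeing the signals \citep{Kogiso2015}. The sensor encrypts each measurement, the controller adds and multiplies ciphertexts, and the actuator decrypts the result. In leveled cryptosystems such as that of \cite{CKKS17}, each successive multiplication consumes a part of the ciphertext modulus. The multiplicative depth of the control law therefore governs the size of the ciphertexts, and exceeding the available depth calls for costly bootstrapping \citep{Gentry09}.

A state recursion has unbounded depth. For linear controllers, this is avoided by computing the output from finitely many past inputs and re-encrypted outputs \citep{Teranishi2024,Lee2025}. Such an auto-regressive model with exogenous inputs (ARX model) is a linear combination of fresh ciphertexts, so its depth is one whatever its order.

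For nonlinear controllers, \cite{Kim2021} obtain an exact ARX model from an observable canonical form. The work closest to ours is \cite{Hong2025}, which assumes a stable observer form $f_o$ of the controller and replaces the state by the $N$-fold composition of $f_o$. Its main theorem states that the closed-loop error is below any given $\epsilon$ when $N$ is large enough for the observer to forget its initial state. A slow observer thus leads to a large order, and evaluating the composition takes at least $N$ levels when $f_o$ is nonlinear in the state. Quantization, polynomial approximation, and a relaxation of the observer assumption are left open there. More recently, \cite{Jung2026} implement analytic controllers by a recursive Carleman lifting, which avoids re-encryption but uses bootstrapping.

This paper constructs a polynomial ARX controller of order $O(\log(1/\epsilon))$ and depth $\log_2\log_2(1/\epsilon)+O(1)$, with quantization and rounding errors included. Each output is obtained by repeatedly squaring a matrix of polylogarithmic size whose entries are constants and past samples. We replace the observer assumption of \cite{Hong2025} by a strictly weaker detectability condition that involves no convergence rate. As in that work, the nominal trajectories are bounded and the given controller runs during a start-up phase. Two of our hypotheses are stronger than theirs: the controller is analytic, and the closed-loop error is bounded linearly in small state and output perturbations. We show that the depth and the order are optimal in the worst case for real arithmetic circuits, and that the depth bound can fail for twice continuously differentiable controllers.

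Several ingredients are classical. The observer gain is a finite-window version of the output injection for time-varying systems of \cite{AndersonMoore1981}. The lifting to monomials is due to \cite{Carleman1932}, and polynomial approximation of systems with fading memory is treated by \cite{BoydChua1985}. Writing a polynomial as a sum over the paths of a graph, and evaluating it at a multiplicative depth logarithmic in its degree, come from algebraic complexity \citep{Valiant1979,VSBR1983}. In a different cost model, \cite{Gonzalez2025} evaluate $T$ steps of a stable recursion in parallel time $O(\log^2T)$ by Newton iterations.

Section~\ref{sec:problem} states the problem and the error model. Section~\ref{sec:main} constructs the controller and proves the main theorem. Section~\ref{sec:lower} derives matching lower bounds, Section~\ref{sec:example} gives a controller that has no observer form, and Section~\ref{sec:conclusion} concludes.

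{\it Notation:}
We write $\|\cdot\|$ for the (induced) infinity norm of real or complex vectors and matrices, ``dist'' for the associated distance, and $\|\cdot\|_2$ for the Euclidean norm. For a multi-index $\alpha$, let $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_ix_i^{\alpha_i}$. The sum of the absolute values of the coefficients of a polynomial $g$ is $\|g\|_1$; this norm is submultiplicative. A map is holomorphic on a closed set if it is so on a neighborhood of that set. Quadratic forms are identified with their symmetric matrices. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meanings.

\section{Problem Formulation}\label{sec:problem}
Let the plant, with an exogenous signal $w$, be
\begin{equation}\label{eq:plant}
\begin{aligned}
x_p(t+1)&=f_p(x_p(t),u(t),w(t)),\\
y(t)&=h_p(x_p(t)),
\end{aligned}
\end{equation}
and let the given controller, with the state $x_c(t)\in\R^n$, be
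\begin{equation}\label{eq:controller}
\begin{aligned}
x_c(t+1)&=f_c(x_c(t),y(t))+e_c(t),\\
u(t)&=h_c(x_c(t))+e_u(t).
\end{aligned}
\end{equation}
The perturbations $e_c$ and $e_u$ will represent implementation errors. A {\it scenario} is a triple $(x_p(0),x_c(0),w(\cdot))$. We fix an arbitrary nonempty set of scenarios; \cite{Hong2025} consider a single one without $w$. Trajectories with $e_c\equiv0$ and $e_u\equiv0$ are called nominal and carry a bar. The following conditions are assumed, with constants common to all scenarios.

\begin{itemize}
\item[(C1)] The signals $\bar x_c$, $\bar y$, and $\bar u$ are bounded by $M$.
\item[(C2)] The maps $f_c$ and $h_c$ are real analytic near the closure $\Omega$ of the set of all nominal pairs $(\bar x_c(t),\bar y(t))$.
\item[(C3)] There are $\gamma\ge1$ and $\delta_0>0$ such that, if $\|e_c(\tau)\|$ and $\|e_u(\tau)\|$ are at most $\delta\le\delta_0$ for all $\tau<t$, then
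\begin{equation}\label{eq:gain}
\left\|\begin{bmatrix}x_c(t)-\bar x_c(t)\\x_p(t)-\bar x_p(t)\\y(t)-\bar y(t)\end{bmatrix}\right\|\le\gamma\delta .
\end{equation}
\end{itemize}

The controller itself may be unstable, and no smoothness of the plant is required.

Write $z(t):=(y(t),u(t))$ and
$$Z_N(t):=(z(t),\dots,z(t-N+1)).$$
The encrypted controller receives fresh encryptions of quantized samples $\tilde z(t)$, about which we assume only that $\|\tilde z(t)-z(t)\|\le\Delta$. An ARX controller (ARXC) of order $N$ with the switching time $t_0\ge N$ is the law
\begin{equation}\label{eq:arxc}
u(t)=\begin{cases}\bar u(t),&t<t_0,\\ G_N(\tilde Z_N(t-1)),&t\ge t_0,\end{cases}
\end{equation}
where $G_N$ is a polynomial map that depends neither on time nor on the scenario.

The map $G_N$ is evaluated by a circuit of real additions and multiplications. Its {\it depth} is the largest number of multiplications on a path of the circuit, so depth $q$ implies degree at most $2^q$. The circuit runs at {\it precision} $b$ if each constant, each input, and the result of each operation may be altered by an arbitrary error of size at most $2^{-b}$. The value applied in \eqref{eq:arxc} includes these errors.

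\begin{prob}\label{prob}
Given $\epsilon>0$, find $N$, $\Delta$, $b$, and a circuit of small depth for $G_N$, such that the closed loop of \eqref{eq:plant} and \eqref{eq:arxc} satisfies
\begin{equation}\label{eq:goal}
\|x_p(t)-\bar x_p(t)\|\le\epsilon,\quad\forall t\ge0,
\end{equation}
for every scenario, every $t_0\ge N$, and all quantization and rounding errors within the stated bounds.\hfill$\square$
\end{prob}

\section{Main Result}\label{sec:main}
The idea is easiest to see for an observer that is linear in its state. Its $N$-fold composition is a product of $N$ data-dependent matrices, which a balanced tree evaluates at depth $\lceil\log_2N\rceil$. An analytic contraction also acts linearly, on the monomials of its state. We will therefore construct an analytic contracting observer from (C3), lift it to monomials, and truncate the resulting product by its total degree.

This observer will be local, so it needs a rough initial estimate. The next assumption provides one.

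\begin{assum}\label{asm}
For each $\eta>0$, there are $k\in\N$ and $\eta'>0$ such that any two nominal trajectories and any $t,t'\ge k$ with
$$\|\bar Z_k(t-1)-\bar Z'_k(t'-1)\|\le\eta'$$
satisfy $\|\bar x_c(t)-\bar x'_c(t')\|\le\eta$.\hfill$\square$
\end{assum}

Condition (a) below is the observer assumption of \cite{Hong2025}. Condition (b) shows that no separate assumption on the controller is needed when the closed loop is incrementally input-to-state stable.

\begin{prop}\label{prop:suff}
Under (C1)--(C3), Assumption~\ref{asm} holds if either of the following holds with some $\beta\in\mathcal{KL}$.

(a) A continuous map $f_o$ satisfies $f_o(x,y,h_c(x))=f_c(x,y)$ for all $x,y$, and any two solutions of $x(t+1)=f_o(x(t),z(t))$ with the same input, bounded by $M$, satisfy
$$\|x(t)-x'(t)\|\le\beta(\|x(0)-x'(0)\|,t).$$

(b) In every scenario, each solution of \eqref{eq:plant}--\eqref{eq:controller} that starts at a time $s$ with $x_p(s)=\bar x_p(s)$ and $\|x_c(s)\|\le M$, with perturbations bounded by $\delta\le\delta_0$, satisfies
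$$\|x_c(t)-\bar x_c(t)\|\le\beta(\|x_c(s)-\bar x_c(s)\|,t-s)+\gamma\delta$$
for all $t\ge s$.\hfill$\square$
\end{prop}

{\it Proof:}
Under (a), $\bar x_c(t)$ is within $\beta(M,k)$ of the $k$-fold composition $f_o^k(0,\bar Z_k(t-1))$. Choose $k$ with $\beta(M,k)\le\eta/3$, and then $\eta'$ by uniform continuity of $f_o^k(0,\cdot)$ on bounded sets.

Under (b), choose $k$ with $\beta(2M,k)\le\eta/2$, and shift the time index of the second trajectory so that $t'=t$. In the first scenario, impose $x_c=\bar x'_c$ and $u=\bar u$ on $[t-k,t]$. The plant stays nominal, and the required perturbations are $e_c=f_c(\bar x'_c,\bar y')-f_c(\bar x'_c,\bar y)$ and $e_u=\bar u-\bar u'$. On $[t-k,t-1]$ they tend to zero uniformly with $\eta'$, so (b) gives the claim.\hfill$\blacksquare$

\begin{lem}\label{lem:rough}
Under (C1) and Assumption~\ref{asm}, for each $\eta>0$ there are $k\in\N$ and a polynomial map $p$ such that $\|p(\bar Z_k(t-1))-\bar x_c(t)\|\le\eta$ for all nominal trajectories and all $t\ge k$.\hfill$\square$
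\end{lem}

{\it Proof:}
Take $k$ and $\eta'$ for the accuracy $\eta/2$. Choose finitely many nominal windows $W_i$, with associated states $x_i$, that form an $(\eta'/2)$-net of the closure of all nominal windows. The average of the $x_i$ with weights $\max\{0,\eta'-\|W-W_i\|\}$ is continuous in $W$ on this compact set. At $W=\bar Z_k(t-1)$ it is within $\eta/2$ of $\bar x_c(t)$. Approximate it within $\eta/2$ by the Weierstrass theorem.\hfill$\blacksquare$

\begin{rem}
Conversely, if continuous maps $p$ with this property exist for every $\eta$, then Assumption~\ref{asm} holds by uniform continuity. The assumption is thus necessary for any method that recovers the nominal controller state continuously from a window. We will use Lemma~\ref{lem:rough} for one value of $\eta$, independent of $\epsilon$. This is why a slow rate $\beta$ affects only our constants.\hfill$\square$
\end{rem}

Next, we derive an observer gain from closed-loop stability. Along a nominal trajectory, define
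$$A(t):=\partial_xf_c(\bar x_c(t),\bar y(t)),\quad C(t):=\partial_xh_c(\bar x_c(t)).$$

\begin{lem}\label{lem:gain}
Under (C1)--(C3), there are $K\in\N$, $\mu\in(0,1)$, and a matrix-valued map $\Lambda$, analytic near $\Omega^{K+1}$, with the following property. Along every nominal trajectory, the matrices
\begin{align*}
L(t)&:=\Lambda\big(\{\bar x_c(\tau),\bar y(\tau)\}_{\tau=t-K}^{t}\big),\\
A_o(t)&:=A(t)-L(t)C(t)
\end{align*}
satisfy, for all $t>s\ge K$,
\begin{equation}\label{eq:decay}
\|A_o(t-1)\cdots A_o(s)\|\le2n\gamma\,\mu^{(t-s)/2}.
\end{equation}
\hfill$\square$
\end{lem}

{\it Proof:}
Take any vectors $\xi(s),\dots,\xi(t)$ with $\xi(s)=0$, and put $d(\tau):=\xi(\tau+1)-A(\tau)\xi(\tau)$. For a small $a>0$, impose $x_c=\bar x_c+a\xi$ on $[s,t]$ and keep $u=\bar u$. The plant stays nominal, and the required perturbations are $e_c=ad+o(a)$ and $e_u=-aC\xi+o(a)$. Letting $a\to0$ in \eqref{eq:gain} gives
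\begin{equation}\label{eq:lin}
\|\xi(t)\|\le\gamma\max_{s\le\tau<t}\max\{\|d(\tau)\|,\|C(\tau)\xi(\tau)\|\}.
\end{equation}

Let $a_0$ bound all $\|A(t)\|$, and choose $\theta\in(0,1)$ with $\gamma a_0(\theta^{-1/2}-1)\le1/2$. For $1\le j\le t$, let $V_t^j(v)$ be the minimum of
$$\sum_{\tau=t-j}^{t-1}\theta^{t-1-\tau}\big(\|d(\tau)\|_2^2+\|C(\tau)\xi(\tau)\|_2^2\big)$$
subject to $\xi(t-j)=0$ and $\xi(t)=v$. For any real matrices $A(\tau)$ and $C(\tau)$, this sum is a positive definite form in $(\xi(t-j+1),\dots,\xi(t))$. Hence its Schur complement $V_t^j$ is positive definite and analytic in those matrices.

Taking $\xi(\tau)=0$ for $\tau<t$ gives $V_t^j(v)\le\|v\|_2^2$. For a minimizer $\xi$, the sequence $\zeta(\tau):=\theta^{(t-\tau)/2}\xi(\tau)$ obeys
\begin{multline*}
\zeta(\tau+1)-A(\tau)\zeta(\tau)\\
=\theta^{(t-1-\tau)/2}d(\tau)+(\theta^{-1/2}-1)A(\tau)\zeta(\tau).
\end{multline*}
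Applying \eqref{eq:lin} to every initial segment of $\zeta$ yields
$$\max_\tau\|\zeta(\tau)\|\le\gamma V_t^j(v)^{1/2}+\tfrac12\max_\tau\|\zeta(\tau)\|.$$
Since $\zeta(t)=v$, we obtain, with $c_0:=1/(4n\gamma^2)$,
\begin{equation}\label{eq:V}
c_0\|v\|_2^2\le V_t^j(v)\le\|v\|_2^2 .
\end{equation}

Now write $A=A(t)$ and $C=C(t)$. Extending a minimizer by $\xi(t+1)=Av$ shows that $V_{t+1}^{j+1}(Av)\le\theta V_t^j(v)+\|Cv\|_2^2$. Choose $K$ so that $\mu:=\theta+na_0^2/(c_0K)<1$, and set $S_t:=K^{-1}\sum_{j=1}^KV_t^j$ for $t\ge K$. Then $S_t$ also satisfies \eqref{eq:V}, and
\begin{align*}
S_{t+1}(Av)&\le K^{-1}\|Av\|_2^2+\theta S_t(v)+\|Cv\|_2^2\le Q(v),
\end{align*}
where $Q:=\mu S_t+C^\top C$. Define $L(t):=AQ^{-1}C^\top$; this formula is the map $\Lambda$. We have $A_o(t)=\mu AQ^{-1}S_t$. Since $Q\succeq\mu S_t$,
$$S_{t+1}(A_o(t)v)\le\mu^2v^\top S_tQ^{-1}S_tv\le\mu S_t(v).$$
Iterating and using \eqref{eq:V} gives \eqref{eq:decay}, as $\sqrt{n/c_0}=2n\gamma$.\hfill$\blacksquare$

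We now combine the rough estimate and the gain. For a data sequence $z(\cdot)$ and a polynomial map $p$, define
\begin{align*}
\chi(\tau)&:=p(Z_k(\tau-1)),\\
\hat L(\tau)&:=\Lambda\big(\{\chi(i),y(i)\}_{i=\tau-K}^{\tau}\big),\\
o_\tau(x)&:=f_c(x,y(\tau))+\hat L(\tau)\big(u(\tau)-h_c(x)\big).
\end{align*}
Fix $\ell\in\N$ with $2n\gamma\mu^{\ell/2}\le1/16$, and put $\nu:=k+K+\ell$. The maps
\begin{align*}
\psi(\xi,B)&:=o_{t-1}\circ\dots\circ o_{t-\ell}\big(\chi(t-\ell)+\xi\big)-\chi(t),\\
\psi_u(\xi,B)&:=h_c\big(\chi(t)+\psi(\xi,B)\big)
\end{align*}
depend on the time and the data only through the {\it block} $B=Z_\nu(t-1)$. Let $\BB_0$ be the closure of the set of nominal blocks $\bar Z_\nu(t-1)$, $t\ge\nu$.

\begin{lem}\label{lem:block}
Under (C1)--(C3) and Assumption~\ref{asm}, one can choose $k$, $p$, and $r,\sigma>0$ as follows. On the set of complex $(\xi,B)$ with $\|\xi\|\le2r$ and $\operatorname{dist}(B,\BB_0)\le2\sigma$, the maps $\psi$, $\psi_u$, and $\hat L(t-1)$ are holomorphic, and
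\begin{gather}
\|\psi\|\le r/2,\qquad\|\partial_\xi\psi\|\le1/8,\label{eq:contr}\\
\|o_{t-\ell}(\chi(t-\ell))-\chi(t-\ell+1)\|\le r.\label{eq:first}
\end{gather}
For nominal data, $\|\chi(\tau)-\bar x_c(\tau)\|\le r$ for all $\tau\ge k$.\hfill$\square$
\end{lem}

{\it Proof:}
First regard the $\chi(\tau)$ as free variables, so that all the maps are functions of $\xi$ and
$$v:=\big(\{\chi(\tau)\}_{\tau=t-\ell-K}^{t},\{z(\tau)\}_{\tau=t-\ell-K}^{t-1}\big).$$
Let $\mathcal V$ be the closure of the set of values of $v$ with $\chi=\bar x_c$, $z=\bar z$, and $t\ge\ell+K$. It is compact. On $\mathcal V$ we have $o_\tau(\chi(\tau))=\chi(\tau+1)$, so at $\xi=0$ the maps $f_c$, $h_c$, and $\Lambda$ are evaluated only at points of $\Omega$ or $\Omega^{K+1}$. The compositions therefore extend holomorphically to a neighborhood of $\{0\}\times\mathcal V$. On $\{0\}\times\mathcal V$, we have $\psi=0$ and, by \eqref{eq:decay}, $\|\partial_\xi\psi\|\le1/16$.

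By compactness, there is $r>0$ such that the maps are holomorphic and $\|\partial_\xi\psi\|\le1/8$ for $\|\xi\|\le2r$ and $\operatorname{dist}(v,\mathcal V)\le r$. There is also $\rho\in(0,r]$ such that \eqref{eq:first} and $\|\psi|_{\xi=0}\|\le r/4$ hold for $\operatorname{dist}(v,\mathcal V)\le\rho$. For such $v$, we get $\|\psi\|\le r/4+2r/8=r/2$.

Take $k$ and $p$ from Lemma~\ref{lem:rough} with $\eta=\rho/2$. Then $v$ is a polynomial in $B$, and it is within $\rho/2$ of $\mathcal V$ for $B\in\BB_0$. By uniform continuity, it is within $\rho$ of $\mathcal V$ on a complex $2\sigma$-neighborhood of $\BB_0$, for some $\sigma>0$.\hfill$\blacksquare$

Decrease $\sigma$ if necessary, so that $f_c$ and $h_c$ are analytic near the closed $\sigma$-neighborhood of $\Omega$. Let $c_1\ge1$ bound the norms of their Jacobians there, as well as $\|\psi_u\|$, $\|\partial_B\psi\|$, $\|\partial_B\chi(t)\|$, and $\|\hat L(t-1)\|$ on the set in Lemma~\ref{lem:block}. None of the objects chosen so far depends on $\epsilon$.

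Let $\BB$ be the set of real blocks within distance $\sigma$ of $\BB_0$. For $J\in\N$, put $N:=(J-1)\ell+\nu$. Call a window $Z=Z_N(t-1)$ {\it admissible} if its blocks $B_j:=Z_\nu(t-j\ell-1)$, $0\le j<J$, belong to $\BB$. For such a window, \eqref{eq:contr} allows us to define
\begin{equation}\label{eq:xi}
\begin{gathered}
\xi_J:=0,\qquad\xi_j:=\psi(\xi_{j+1},B_j),\\
\hat x(t):=\chi(t)+\xi_0,\qquad F_J(Z):=h_c(\hat x(t)).
\end{gathered}
\end{equation}
Equivalently,
\begin{equation}\label{eq:xhat}
\hat x(t)=o_{t-1}\circ\dots\circ o_{t-J\ell}\big(\chi(t-J\ell)\big).
\end{equation}

It remains to evaluate $F_J$ at a small depth. We use a form of the Bernstein--Walsh theorem (see \citealp{Siciak1962}), and include a proof because we need uniform bounds on the coefficients. Let $n_B$ be the dimension of a block, and fix $R\ge1$ with $\BB\subset[-R,R]^{n_B}$.

\begin{lem}\label{lem:approx}
There is $c\ge1$, depending only on $n_B$, $R$, and $\sigma$, with the following property. Let $g$ be holomorphic with $|g|\le1$ on the open complex $\sigma$-neighborhood of $\BB$, and real at real points. Then $g=\sum_{i\ge0}g_i$ on $\BB$, with real polynomials $g_i$ such that
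$$\deg g_i\le c(i+1),\quad\max_\BB|g_i|\le c2^{-i},\quad\|g_i\|_1\le c^{i+1}.$$
\hfill$\square$
\end{lem}

{\it Proof:}
Let $\pi_v$ be the tensor-product Bernstein polynomials of degree $j$ in each variable on $[-R,R]^{n_B}$, indexed by their grid nodes $v$. At a point $x$ of the cube, they are the probabilities of a vector of independent rescaled binomial variables with mean $x$. They sum to one, and the inequality of \cite{Hoeffding1963} gives
$$\sum_{\|v-x\|>\sigma/4}\pi_v(x)\le2n_B\exp\big(-j\sigma^2/(32R^2)\big).$$
If $\operatorname{dist}(v,\BB)\le\sigma/4$, let $T_v$ be the Taylor polynomial of $g$ at $v$ of degree $i$; otherwise let $T_v=0$. By Cauchy's estimate on complex lines through $v$, the homogeneous Taylor term of degree $e$ is bounded by $(2\|x-v\|/\sigma)^e$. Thus, for $x\in\BB$, the error $|g(x)-T_v(x)|$ is at most $2^{-i}$ when $\|x-v\|\le\sigma/4$, and at most $2(1+4R/\sigma)^i$ for every $v$.

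Take $j=j_0(i+1)$, where $j_0$ is a sufficiently large integer depending only on $n_B$, $R$, and $\sigma$. Then $P_i:=\sum_v\pi_vT_v$ satisfies $|g-P_i|\le2^{1-i}$ on $\BB$ and $\deg P_i\le n_Bj+i$. Moreover, $\sum_v\|\pi_v\|_1\le(1+1/R)^{n_Bj}$. The coefficient of $(x-v)^\alpha$ in $T_v$ is bounded by $(2/\sigma)^{|\alpha|}$, so $\|T_v\|_1\le(1+2n_B(1+R)/\sigma)^i$. The polynomials $g_0:=P_0$ and $g_i:=P_i-P_{i-1}$ have the stated properties.\hfill$\blacksquare$

\begin{lem}\label{lem:matrix}
In the setting of Lemma~\ref{lem:block}, for each $J\in\N$ and each component of $F_J$, there are a square matrix $\Gamma(Z)$ and integers $q\le\log_2J+O(1)$ and $b=O(J)$ such that:

(a) the size of $\Gamma(Z)$ is bounded by a polynomial in $J$, and each entry is a constant or a component of $Z$;

(b) for every admissible $Z$, after $q$ successive squarings of $\Gamma(Z)$ at precision $b$, a designated entry is within $8^{-J}$ of that component of $F_J(Z)$;

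(c) all numbers in this computation are bounded by $2^{O(J)}$.\hfill$\square$
\end{lem}

{\it Proof:}
We first lift \eqref{eq:xi} to monomials. For each multi-index $\alpha$, expand
$$\big(\psi(r\zeta,B)/r\big)^\alpha=\sum_{\alpha'}a_{\alpha\alpha'}(B)\,\zeta^{\alpha'} .$$
With an extra symbol $\star$, let $a_{\star\alpha'}(B)$ be the Taylor coefficients in $\zeta$ of the chosen component of $\psi_u(r\zeta,B)$. By Lemma~\ref{lem:block} and Cauchy's estimate on $\|\zeta\|\le2$, each $a_{\alpha\alpha'}$, including those with $\alpha=\star$, is holomorphic and bounded by $c_12^{-|\alpha'|}$ on the complex $\sigma$-neighborhood of $\BB$. Lemma~\ref{lem:approx} gives $a_{\alpha\alpha'}=\sum_ia^i_{\alpha\alpha'}$ on $\BB$, where $\deg a^i_{\alpha\alpha'}\le c(i+1)$ and
\begin{equation}\label{eq:coef}
\begin{aligned}
\max_\BB|a^i_{\alpha\alpha'}|&\le cc_12^{-i-|\alpha'|},\\
\|a^i_{\alpha\alpha'}\|_1&\le c^{i+1}c_12^{-|\alpha'|}.
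\end{aligned}
\end{equation}
Substituting these expansions into \eqref{eq:xi} expresses the component of $F_J(Z)$ as the absolutely convergent sum
\begin{equation}\label{eq:sum}
\sum_{\alpha_1,\dots,\alpha_{J-1}}\ \sum_{i_0,\dots,i_{J-1}}\ \prod_{j=0}^{J-1}a^{i_j}_{\alpha_j\alpha_{j+1}}(B_j),
\end{equation}
where $\alpha_0=\star$ and $\alpha_J=0$.

Next, we truncate the sum. Give each term the {\it grade} $\omega:=\sum_j(i_j+|\alpha_{j+1}|)$. By \eqref{eq:coef}, the term is bounded by $(cc_1)^J2^{-\omega}$. There are at most $(n+1)J$ scalar summation indices, and $\sum_{i\ge0}2^{-i/2}\le4$. Hence the terms with $\omega>D$ contribute at most
$$2^{-D/2}\,(4^{n+1}cc_1)^J .$$
Choose an integer $D=O(J)$ for which this is at most $8^{-J}/2$. Let $G(Z)$ be the polynomial formed by the terms with $\omega\le D$.

We now write $G$ as an entry of a matrix power. Form a directed graph with a source $(0,\star,0)$, nodes $(j,\alpha,\omega)$ for $1\le j<J$ and $|\alpha|\le\omega\le D$, and one sink that stands for all $(J,0,\omega)$. Consider a node $(j,\alpha,\omega)$ with $j<J$ and a pair $(i,\alpha')$ with $\omega':=\omega+i+|\alpha'|\le D$, where $\alpha'=0$ if $j=J-1$. For each monomial of $a^i_{\alpha\alpha'}(B_j)$, add a chain with new interior nodes from $(j,\alpha,\omega)$ to $(j+1,\alpha',\omega')$. Label its edges by the coefficient of the monomial, then by its variables one at a time, and finally by $1$. Give the sink a loop labeled $1$, and let $\Gamma(Z)$ be the matrix of edge labels, with zero for absent edges.

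Each $a^i_{\alpha\alpha'}$ that is used has degree $O(J)$ in the fixed number $n_B$ of variables, so (a) holds. A walk meets at most $J$ chains, whose indices $i$ sum to at most $D$. It therefore has at most $c(D+J)$ variable edges, and at most $2J+c(D+J)$ edges other than the loop. With
$$q:=\big\lceil\log_2\big(2J+c(D+J)\big)\big\rceil\le\log_2J+O(1),$$
the source-to-sink entry of $\Gamma(Z)^{2^q}$ equals $G(Z)$.

To control rounding, we bound the powers of $\Gamma=\Gamma(Z)$. A walk with a given start and length is determined by the list of chains whose first edge it traverses. Its variable edges contribute at most $R^{c(D+J)}$ to the product of its labels. For lists of a given length $e\le J$, the indices $i$ can be chosen in $\binom{D+e}{e}\le2^{D+J}$ ways. For each choice, \eqref{eq:coef} and $\sum_{\alpha'}2^{-|\alpha'|}=2^n$ bound the sum of the absolute products of the coefficients by $c^D(2^ncc_1)^J$. Hence, for all $s\ge0$,
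\begin{align*}
\|\Gamma^s\|&\le(J+1)R^{c(D+J)}2^{D+J}c^D(2^ncc_1)^J\\
&=:M_\Gamma=2^{O(J)}.
\end{align*}
Use the vector norm $\|v\|_*:=\sup_{s\ge0}\|\Gamma^sv\|$. In the induced norm, $\|\Gamma\|_*\le1$, and every matrix $E$ satisfies $\|E\|_*\le M_\Gamma\|E\|$ and $\|E\|\le M_\Gamma\|E\|_*$.

If $\Gamma$ has size $m$, the computed matrices are $X_0=\Gamma+E_0$ and $X_{i+1}=X_i^2+E_{i+1}$ with $\|E_i\|\le2m^22^{-b}$. Put $\bar e:=2M_\Gamma m^22^{-b}$, and choose $b=O(J)$ so that $M_\Gamma4^q\bar e\le8^{-J}/2$. The errors $e_i:=\|X_i-\Gamma^{2^i}\|_*$ obey $e_0\le\bar e$ and $e_{i+1}\le2e_i+e_i^2+\bar e$. By induction, $e_i\le4^i\bar e\le1$ for $i\le q$. Thus $\|X_q-\Gamma^{2^q}\|\le8^{-J}/2$, which proves (b). Finally, $\|X_i\|\le2M_\Gamma$, so all products and partial sums are bounded by $4M_\Gamma^2+1$, which proves (c).\hfill$\blacksquare$

The proposed ARXC evaluates the circuits of Lemma~\ref{lem:matrix}, one for each component of $u$, on the received window. We take $\Delta:=8^{-J}$, where $J$ is the least positive integer with
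\begin{equation}\label{eq:J}
\delta:=(r+3c_1)8^{-J}\le\min\left\{\frac\epsilon\gamma,\ \delta_0,\ \frac{\sigma}{2c_1\gamma}\right\}.
\end{equation}
We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that (C1)--(C3) and Assumption~\ref{asm} hold. There is a constant $\kappa$, depending only on the closed loop and its set of scenarios, such that the following is true for every $\epsilon\in(0,1/2]$. With $\lambda:=\log_2(1/\epsilon)$, the proposed ARXC solves Problem~\ref{prob}, and its depth $q$, order $N$, and quantization tolerance $\Delta$ satisfy
$$q\le\log_2\lambda+\kappa,\qquad N\le\kappa\lambda,\qquad\Delta\ge\epsilon/\kappa .$$
Each time step takes at most $\kappa\lambda^\kappa$ operations, at precision $b\le\kappa\lambda$, on numbers bounded by $2^{\kappa\lambda}$.\hfill$\square$
\end{thm}

{\it Proof:}
By \eqref{eq:J}, $J=\lambda/3+O(1)$. The stated bounds then follow from Lemma~\ref{lem:matrix}, provided that the received windows are admissible. We prove admissibility together with \eqref{eq:goal}.

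Form $\chi$, $\hat L$, $o_\tau$, and $\hat x$ from the received data $\tilde z$. Set $x_c(t):=\bar x_c(t)$ for $t<t_0$ and $x_c(t):=\hat x(t)$ for $t\ge t_0$, and define $e_c$ and $e_u$ by \eqref{eq:controller}. We show by induction on $t\ge t_0$ that
\begin{equation}\label{eq:ind}
\begin{gathered}
\|e_c(\tau)\|\le\delta,\qquad\|e_u(\tau)\|\le\delta,\\
\|\tilde z(\tau)-\bar z(\tau)\|\le\sigma,\qquad\forall\tau<t.
\end{gathered}
\end{equation}
The last inequality makes $\tilde Z_N(t-1)$ admissible, so that $\hat x(t)$ is defined.

Let $t=t_0$. The true signals are nominal before $t_0$ and $\Delta\le\sigma$, so only $e_c(t_0-1)=\hat x(t_0)-\bar x_c(t_0)$ has to be bounded. Let $\bar\chi$ and $\bar B_j$ be formed from the nominal data, and put $\bar\xi_j:=\bar x_c(t_0-j\ell)-\bar\chi(t_0-j\ell)$. Then $\|\bar\xi_j\|\le r$ by Lemma~\ref{lem:block}. Since $\bar u-h_c(\bar x_c)=0$, the correction term of the observer vanishes, and $\bar\xi_j=\psi(\bar\xi_{j+1},\bar B_j)$. By \eqref{eq:contr},
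$$\|\xi_j-\bar\xi_j\|\le\tfrac18\|\xi_{j+1}-\bar\xi_{j+1}\|+c_1\Delta .$$
Together with $\|\chi(t_0)-\bar\chi(t_0)\|\le c_1\Delta$, this gives
$$\|e_c(t_0-1)\|\le r8^{-J}+\tfrac87c_1\Delta+c_1\Delta\le\delta .$$

Suppose that \eqref{eq:ind} holds at some $t\ge t_0$. By \eqref{eq:gain}, $x_c(t)$ and $y(t)$ are within $\gamma\delta$ of their nominal values. By Lemma~\ref{lem:matrix}, $\|e_u(t)\|\le\Delta\le\delta$. Since $2\Delta\le\delta$,
$$\|\tilde z(t)-\bar z(t)\|\le c_1\gamma\delta+2\Delta\le2c_1\gamma\delta\le\sigma .$$
Thus $\hat x(t+1)$ is defined, and
\begin{align*}
e_c(t)={}&\big[\hat x(t+1)-o_t(\hat x(t))\big]\\
&+\big[f_c(\hat x(t),\tilde y(t))-f_c(\hat x(t),y(t))\big]\\
&+\hat L(t)\big[\tilde u(t)-u(t)+e_u(t)\big].
\end{align*}
By \eqref{eq:xhat}, the two vectors in the first bracket are the images, under the same composition $o_t\circ\dots\circ o_{t+1-J\ell}$, of the points $\chi(t+1-J\ell)$ and $o_{t-J\ell}(\chi(t-J\ell))$. These points differ by at most $r$, by \eqref{eq:first}. The composition consists of $J$ blocks in $\BB$, so \eqref{eq:contr} bounds the first bracket by $r8^{-J}$. The other two terms are bounded by $c_1\Delta$ and $2c_1\Delta$. Hence $\|e_c(t)\|\le\delta$, and \eqref{eq:ind} holds at $t+1$.

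Therefore \eqref{eq:ind} holds for all $t\ge t_0$, and \eqref{eq:gain} gives $\|x_p(t)-\bar x_p(t)\|\le\gamma\delta\le\epsilon$ for all $t\ge0$.\hfill$\blacksquare$

In an encrypted implementation, the controller places the stored ciphertexts in $\Gamma$ and squares the matrix $q$ times. No computed ciphertext is carried to the next time step. Multiplications by constants are counted in $q$, so the constants may be encrypted as well. Under the usual accounting for rescaling-based schemes, where a level consumes $O(b)$ bits, the modulus needs $O(\lambda\log\lambda)$ bits. A sequential composition of length $\Theta(\lambda)$ at the same precision consumes on the order of $\lambda^2$ bits. The price is the number of operations, whose exponent depends on $n$ and $n_B$ and may be large.

\begin{rem}
The bounds concern the times $t\ge t_0$. The start-up phase can be omitted if all scenarios start at one closed-loop equilibrium, and remain scenarios when a stay at that equilibrium is prepended. One then fills the initial window with the equilibrium values, and applies Theorem~\ref{thm:main} to the extended scenario with $t_0=N$.\hfill$\square$
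\end{rem}

\section{Bilinear System Case}\label{sec:lower}
We now show that the depth, the order, and the tolerance in Theorem~\ref{thm:main} cannot be improved beyond constants, even for a bilinear controller. Let the plant be
$$x_p(t+1)=(w(t),u(t)),\qquad x_p(0)=0,$$
where $w$ is an arbitrary sequence in $[-\frac12,\frac12]^3$ and $y=(y_1,y_2,y_3)$ consists of the first three components of $x_p$. Let the controller, with $x_c=(x_1,x_2)$ and $x_c(0)=0$, be
\begin{equation}\label{eq:bilinear}
\begin{aligned}
x_1(t+1)&=y_1(t)x_1(t)+\tfrac14,\\
x_2(t+1)&=y_2(t)x_1(t)+g(y_3(t)),\\
u(t)&=x_2(t).
\end{aligned}
\end{equation}
The function $g(s)$ will be $0$, or $g_*(s):=1/(8(1-s))$, or $|s|^3$. In each case, (C1) holds with $M=1/2$. The signal $y$ is unaffected by the perturbations, and the controller contracts by the factor $1/2$. So (C3) holds with $\gamma=3$, and Proposition~\ref{prop:suff}(a) applies with $f_o=f_c$. Condition (C2) holds for the first two choices of $g$. The degree bounds below use the classical comparison between a Chebyshev coefficient and the error of best approximation.

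\begin{prop}\label{prop:lower}
Let $\lambda=\log_2(1/\epsilon)\ge10$, and consider any solution of Problem~\ref{prob} for this closed loop, of depth $q$.

(a) If $g=0$, then $q\ge\log_2\lambda-2$, $N\ge\lambda-3$, and $\Delta\le8\epsilon$.

(b) If $g=g_*$, then $q\ge\log_2\lambda-2$, even when \eqref{eq:goal} is required only for $t_0=N$.

(c) If $g(s)=|s|^3$, then $q\ge\lambda/4-O(1)$.\hfill$\square$
\end{prop}

{\it Proof:}
Since $u(t)$ is a component of $x_p(t+1)$, \eqref{eq:goal} implies $|u(t)-\bar u(t)|\le\epsilon$. We take all rounding errors to be zero, and also the quantization errors unless stated otherwise.

Suppose that a polynomial of degree at most $D$ is within $\epsilon$ of a continuous function on $[-\frac12,\frac12]$. After the substitution $s=\frac12\cos\varphi$, each cosine coefficient of the function with index above $D$ is at most $2\epsilon$ in absolute value. We have
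$$g_*(\tfrac12\cos\varphi)=\frac1{4\sqrt3}\Big(1+2\sum_{j\ge1}(2-\sqrt3)^j\cos j\varphi\Big),$$
whose $j$-th coefficient is at least $4^{-j-1}$. So an approximation of $g_*$ within $\epsilon$ requires $4^{-D-2}\le2\epsilon$, that is,
\begin{equation}\label{eq:degree}
D\ge(\lambda-5)/2\ge\lambda/4 .
\end{equation}

For (a), take $y_3\equiv0$, $y_1(t)=s$ for $t\ge1$, and $y_2=0$ except for $y_2(t_0-1)=\frac12$. Then $\bar u(t)=0$ for $t<t_0$. For $t_0>N$, the window at $t_0$ is affine in $s$ and independent of $t_0$, so $u(t_0)$ is a fixed polynomial in $s$ of degree at most $2^q$. As $t_0\to\infty$, $\bar u(t_0)\to g_*(s)$. Hence \eqref{eq:degree} gives $2^q\ge\lambda/4$.

Next, keep $y_2$ and $y_3$, let $y_1=\frac12$ inside the window, and let $y_1$ be either $0$ or $\frac12$ at all earlier times $t\ge1$. The two windows coincide. The values of $\bar x_1(t_0-N)$ tend to $\frac14$ and $\frac12$, so the difference between the values of $\bar u(t_0)$ tends to $2^{-N-2}$. This is at most $2\epsilon$, whence $N\ge\lambda-3$.

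Finally, take $t_0>N$ and $y=0$ except that $y_2(t_0-1)$ is either $0$ or $\min\{\Delta,\frac12\}$. Both values may be received as $0$, while the nominal outputs at $t_0$ differ by $\frac14\min\{\Delta,\frac12\}$. Since $\epsilon\le2^{-10}$, we get $\Delta\le8\epsilon$.

For (b) and (c), take $t_0=N$, fix $t>N$, and let $y=0$ except for $y_3(t-1)=s$. No other entry of $Z_N(t-1)$ depends on $s$. So $u(t)$ is a polynomial in $s$ of degree at most $2^q$, while $\bar u(t)=g(s)$. Now (b) follows from \eqref{eq:degree}. The coefficient of $\cos2j\varphi$ in $|\cos\varphi|^3$ has the absolute value $24/(\pi|(4j^2-1)(4j^2-9)|)$. Thus $2^q$ is at least a constant times $\epsilon^{-1/4}$, which proves (c).\hfill$\blacksquare$

\begin{rem}
In (a), one step of the controller needs only one level, so the growth of the depth is caused by its memory. Part (c) shows that analyticity in Theorem~\ref{thm:main} cannot be replaced by twice continuous differentiability. The depth bounds hold for every order and circuit size, even if multiplications by constants are free. They do not cover other encodings, such as bitwise encryption.\hfill$\square$
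\end{rem}

\section{An Example without Observer Form}\label{sec:example}
To see that Assumption~\ref{asm} is strictly weaker than the observer assumption, consider the unstable controller
\begin{equation}\label{eq:example}
\begin{aligned}
x_c(t+1)&=2x_c(t)+y(t),\qquad x_c(0)=0,\\
u(t)&=\big(x_c(t)^2,\ x_c(t)^3-x_c(t)\big).
\end{aligned}
\end{equation}
Expanding $u_2(t+1)$, and omitting the argument $t$, gives
$$x_c=\frac{u_2(t+1)-8u_2-12u_1y-y^3+y}{6(1+y^2)} .$$
Hence $x_c(t)=X(Z_2(t-1))$ for an analytic map $X$.

Take a plant that stores $Z_2(t-1)$ and $w(t-1)$, starts from zero, and outputs $y(t)=w(t-1)-2X(Z_2(t-1))$, where $|w|\le2$. Then $\bar x_c(t+1)=w(t-1)$, which gives (C1). Under perturbations of size $\delta$, we have $X(Z_2(t-1))=x_c(t)+O(\delta)$ as long as the earlier signals are bounded by $M+1$, and then $x_c(t+1)=w(t-1)+O(\delta)$. The constants depend only on $M$, so induction gives (C3) for small $\delta_0$. Condition (C2) is clear, and Assumption~\ref{asm} follows from the continuity of $X$. Thus Theorem~\ref{thm:main} applies.

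Suppose that an observer form $f_o$ as in Proposition~\ref{prop:suff}(a) existed, and let $\phi(x):=f_o(x,0,(1,0))$. Since $h_c(\pm1)=(1,0)$, we have $\phi(1)=2$ and $\phi(-1)=-2$. So $\phi$ has a fixed point $x^*\in(-1,1)$. Stability of $f_o$ makes $x^*$ attract every orbit, so it is the only fixed point. Then $\phi(x)>x$ on $(x^*,\infty)$, and the orbit of $1$ is increasing and cannot converge to $x^*$. This contradiction shows that the theorem of \cite{Hong2025} does not cover \eqref{eq:example}.

\section{Conclusion}\label{sec:conclusion}
An analytic controller that is detectable along the bounded trajectories of a closed loop with finite gain can be replaced, after a start-up phase, by a polynomial ARX model of depth $\log_2\log_2(1/\epsilon)+O(1)$ and order $O(\log(1/\epsilon))$. The guarantee holds for all time under quantization and rounding, and both bounds are optimal in the worst case for real arithmetic circuits. The result is asymptotic, and we have not implemented the circuit. Reducing the exponent in its operation count while keeping the optimal depth remains open.

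\end{document}
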